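# Exact Simulation of SGD Schedules by Averaging and Batching

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-rate decay, batch growth, momentum and checkpoint averaging are known to substitute for one another approximately. We ask whether the substitution can be made without loss. For quadratics with additive noise, we prove that every SGD schedule is simulated exactly by a run with constant learning rate and constant momentum. A random walk determines the batch sizes and averaging weights from the schedule alone, and the sample budget changes only by rounding. For every realization of the data, the averaged checkpoints equal the scheduled iterates averaged over data orders. They are therefore at least as good in expectation, on every instance and for every convex loss. With momentum, a schedule of total step mass $\tau=L\sum_j\eta_j$ is matched to accuracy $\delta$ in $O(\sqrt{\tau\log(1/\delta)})$ updates. This order is necessary for every schedule among gradient-span methods. The compression extends to least-squares regression with an explicit sample overhead, which vanishes under stated conditions. Optimizing rates, batches and weights jointly, even with training feedback, reduces to one convex program up to rounding. We also determine the exact sample cost of simulating one linear first-order method by another.

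## 1 Introduction

A training run can reduce gradient noise by lowering its learning rate, enlarging its batches or averaging its checkpoints. Smith et al. (2018) proposed replacing decay by batch growth, and Tian et al. (2025) proposed replacing it by checkpoint merging. The supporting theory is approximate. It takes a small-step limit, treats the gradients as fixed, or loses a constant factor in risk.

Anonymous (2026) determine the best worst-case risk that averaging and batching can achieve together on quadratics, for a prescribed learning-rate sequence. They use these values to compare finitely many sequences numerically. This leaves open what a learning-rate schedule contributes once both tools are available.

We show that, without a batch cap, only its peak value matters in that model. The same construction shows that most of the schedule's updates can be removed. Our contributions are:

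- **Exact simulation.** A constant-parameter run dominates any given SGD schedule on all instances at once (Theorem 1). This makes the linear scaling rule exact and schedule optimization convex (Corollaries 1 and 2). Theorem 2 characterizes all pairs of linear methods that admit lossless simulation.
- **A sharp square-root law.** Any $T$-update schedule with rates at most $1/L$ compresses to $O(\sqrt{T\log(1/\delta)})$ updates. No constant factor is lost in risk or in samples (Theorem 3).
- **Random sample Hessians.** The compression holds for least-squares regression, with no assumption on spectral decay (Theorem 4).

### 1.1 Related work

Meterez et al. (2025, Theorem 1) give the closest finite-sample comparison of decay and batch growth. For Gaussian regression with small rates and geometric phases, the two risks agree up to constant factors and a small rescaling of the rate. Sandler et al. (2023) relate averaging to decay in a quadratic model. Tian et al. (2025) match the coefficients of the gradients, without accounting for how decay changes those gradients. Hägele et al. (2024) observe that averaging alone narrows the gap to cooldown but does not close it. Neu & Rosasco (2018) and Wu et al. (2020) use averages of one run to solve a regularized problem. Our comparison changes weights and batches together, which makes it exact for arbitrary schedules.

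Momentum is known to permit larger batches (Zhang et al., 2019). Dieuleveut et al. (2017) combine acceleration and averaging to obtain optimal rates. Recent work gives convergence rates for minibatch momentum (Garg & Dereziński, 2026; Morwani et al., 2026), critical-batch exponents for power-law spectra (Wang et al., 2026), and conditions for tail averages to match the offline estimator under strong convexity (Suvorikova et al., 2026). Theorems 3 and 4 instead match the actual risk of any given schedule, instance by instance.

The noiseless part of our construction is classical. Karlin & McGregor (1959) connect three-term recurrences with birth–death chains. Carne (1985) and Sachdeva & Vishnoi (2014) expand matrix powers in Chebyshev polynomials using a random walk, and truncate at square-root degree. The new step is that the walk's *occupation measure* is a batch schedule that also controls the noise.

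Corollary 2 uses the joint convexity and the replication argument of Anonymous (2026). The lower bound in Theorem 3 is the standard Chebyshev argument (Nemirovsky, 1992). The allocation in Theorem 2 follows a principle from optimal design (Elfving, 1952).

## 2 Setting and scope

**Instances.** In any finite dimension, the objective gap is
$$\ell(x)=\tfrac12(x-x^*)^\top H(x-x^*),\qquad 0\preceq H\preceq LI.$$
The initial point $x_0$ is fixed, and $\ell_0=\ell(x_0)$. The risk of an output is $R(\hat x)=\mathbb E\,\ell(\hat x)$. In the *additive model*, one sample gradient is $\nabla\ell(x)+\xi$. The noises are IID and centered, with covariance $\Sigma$ and $\sigma^2=\operatorname{tr}\Sigma$. Sections 3 and 4 use this model.

**SGD schedules.** A schedule consists of rates $\eta_j\ge0$ and positive integer batch sizes $n_j$ for $0\le j<T$. Its sample budget is $N=\sum_jn_j$. Its trajectory is
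$$y_0=x_0,\qquad y_{j+1}=y_j-\eta_j g'_j,\tag{1}$$
where $g'_j$ averages $n_j$ fresh sample gradients at $y_j$. Its output is $y_u=\sum_ju_jy_j$, with $u$ in the probability simplex $\Delta_T$ on $\{0,\dots,T\}$. This includes the last iterate.

**Constant-parameter runs.** For $\gamma>0$ and $0\le\beta<1$, the heavy-ball recursion is
$$x_{-1}=x_0,\qquad x_{k+1}=x_k-\gamma g_k+\beta(x_k-x_{k-1}),\tag{2}$$
where $g_k$ averages $B_k$ fresh sample gradients at $x_k$. The case $\beta=0$ is constant-rate SGD.

**Quantifiers.** All parameters of a simulating run are chosen before the instance. We count updates and samples, and impose no maximum batch size.

## 3 Exact simulation of learning-rate schedules

### 3.1 Weights and batches from a random walk

Suppose $\gamma\ge(1+\beta)\max_j\eta_j$. Let $X_0=0$ and $X_{j+1}=\max\{X_j+\epsilon_j,0\}$. The increments $\epsilon_j\in\{-1,0,1\}$ are independent, with
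$$\Pr(\epsilon_j=1)=\eta_j/\gamma,\qquad \Pr(\epsilon_j=-1)=\beta\eta_j/\gamma.$$
Define
$$P_{jk}=\Pr(X_j=k),\qquad \tilde y_j=\sum_kP_{jk}x_k,\qquad \bar B_k=\sum_{j<T}n_jP_{jk}.\tag{3}$$
Each $\tilde y_j$ is a convex average of checkpoints, and $\sum_{k<T}\bar B_k=N$. The walk is never sampled. Its law takes $O(T^2)$ scalar operations to compute.

**Theorem 1 (Exact simulation).** *Run (2) for $T$ updates with positive integer batches $B_k\ge\bar B_k$, and let $N'=\sum_kB_k$. The smallest such batches give $N'\le N+T$. For an injection $\pi:\{1,\dots,N\}\to\{1,\dots,N'\}$, let $y^\pi$ be the trajectory (1) on the samples $\xi_{\pi(1)},\dots,\xi_{\pi(N)}$.*

*There is a law for $\pi$, depending only on $(\eta,n,\gamma,\beta,B)$, such that for every instance and every realization of the samples,*
$$\boxed{\tilde y_j=\mathbb E_\pi\,y_j^\pi\qquad(0\le j\le T).}\tag{4}$$
*Consequently $\mathbb E\,\Phi(\tilde y_0,\dots,\tilde y_T)\le\mathbb E\,\Phi(y_0,\dots,y_T)$ for every nonnegative convex $\Phi$. In particular, $R(\sum_ju_j\tilde y_j)\le R(y_u)$ for every $u\in\Delta_T$.*

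Appendix A proves the theorem. The proof needs only an affine mean gradient and exchangeable noises. It therefore also covers fixed preconditioners and heavy-tailed noise.

For example, take $\eta=(\frac12,\frac12)$, $n=(2,2)$, $\gamma=1$ and $\beta=0$. The simulation uses batches $(3,1)$ and returns $(x_0+2x_1+x_2)/4$. At curvature $\lambda$, this output has the mean of $y_2$, and its variance is smaller by $\lambda^2\sigma^2/96$.

**Corollary 1 (Exact linear scaling).** *Theorem 1 holds with a constant batch size $B$ whenever*
$$\frac{\gamma}{(1-\beta)B}\le\min_j\frac{\eta_j}{n_j}.$$

For constant $\eta$ and $n$, equality is the scaling rule of Smith et al. (2018). After averaging, that rule needs no small-step limit. One run then simulates SGD at all horizons simultaneously.

### 3.2 Why the sample budget is preserved

When the walk is at $k$, the expected change of the checkpoint it indexes is
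$$\frac{\eta_j}{\gamma}\big[(x_{k+1}-x_k)-\beta(x_k-x_{k-1})\big]=-\eta_jg_k.$$
Hence $\tilde y_{j+1}=\tilde y_j-\eta_j\sum_kP_{jk}g_k$. Because the gradient is affine, this is an SGD update at $\tilde y_j$.

Update $j$ thus draws a fraction $P_{jk}$ of its gradient from batch $k$. The total demand on that batch is $\bar B_k$ samples. When every batch meets its demand, this fractional assignment is a mixture of assignments that use each sample at most once. Each of those is a legitimate run of the original schedule.

### 3.3 Optimizing over schedules and feedback

For constant-rate SGD with weights $w\in\Delta_T$, put $C_k(w)=\gamma\sum_{t>k}w_t(I-\gamma H)^{t-k-1}$. Its risk on an instance $Q$ is
$$\mathcal R_Q(w,B)=\ell\Big(x^*+\sum_tw_t(I-\gamma H)^t(x_0-x^*)\Big)+\sum_{k<T}\frac{\operatorname{tr}[HC_k(w)\Sigma C_k(w)]}{2B_k}.$$
Extend this formula to real $B_k\ge0$, with $0/0=0$ and $c/0=\infty$ for $c>0$. The noise terms are quadratic-over-linear, so $\mathcal R_Q$ is jointly convex and lower semicontinuous. For a class $\mathcal Q$, define the convex program
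$$\mathcal C(N)=\min_{w\in\Delta_T,\ B\ge0,\ \sum_kB_k=N}\ \sup_{Q\in\mathcal Q}\mathcal R_Q(w,B).$$

Let $\mathcal Q_\Delta$ be the class of Anonymous (2026), here with deterministic initialization. It contains the instances of all finite dimensions with
$$\|x_0-x^*\|\le D,\qquad \Sigma\ker H=\{0\},\qquad \operatorname{tr}\Sigma\le\bar\sigma^2,\qquad \tfrac12\operatorname{tr}(H^\dagger\Sigma)\le\bar\Delta.$$

**Corollary 2 (One convex program for all schedules).** *Let $V$ be the minimax risk of $T$-update SGD with rates in $[0,\gamma]$ and at most $N>T$ samples, in either of these settings:*

1. *$\mathcal Q$ is arbitrary, possibly a single instance, and $(\eta,n,u)$ is drawn before training.*
2. *$\mathcal Q=\mathcal Q_\Delta$, and the rates, batches and weights may all use training feedback.*

*Then*
$$\mathcal C(N)\le V\le\frac{N}{N-T}\,\mathcal C(N).\tag{5}$$
*A deterministic plan with constant rate $\gamma$ satisfies the upper bound.*

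At mean batch size $q=N/T$, the factor in (5) is $q/(q-1)$. Appendix B.1 gives the proof.

### 3.4 The sample cost of simulating any linear method

A *linear method* has iterates $x_k=x_0-\sum_{i<k}A_{ki}g_i$ with prescribed real coefficients. It is *nondegenerate* if every $A_{k+1,k}\ne0$. A *linear output* is $x_0$ plus a prescribed linear combination of the gradients. The noiseless errors are $p_k(H)(x_0-x^*)$, where
$$p_k(\lambda)=1-\lambda\sum_{i<k}A_{ki}p_i(\lambda).$$

Consider a source method with polynomials $p'_j$ and a nondegenerate target with polynomials $p_k$, both with $T$ updates. Since $\deg p_k=k$, there is a unique lower-triangular matrix $P$ with
$$p'_j=\sum_kP_{jk}p_k.\tag{6}$$
Its rows sum to one, as is seen at $\lambda=0$. Put $r_j=\sum_k|P_{jk}|$. For the source (1) and target (2), this is the matrix in (3), by Lemma A.2.

One output *matches* another if it has the same mean and no larger covariance on every additive instance. The *exchange rate* is the least $c$ such that every source allocation of total $N$, with any linear output, is matched by a linear output of the target using at most $cN$ samples. Allocations are real here, as in Section 3.3, and source allocations are positive.

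**Theorem 2 (Exact exchange rate).** *The exchange rate equals*
$$\boxed{\max_{j<T}\Big(\sum_k|P_{jk}|\Big)^2.}$$
*It equals one exactly when the rows $j<T$ of $P$ are nonnegative. In that case, $\bar B_k=\sum_{j<T}n_jP_{jk}$ is the only allocation of total $N$ that serves all linear outputs at once.*

Thus the weights and batches in (3) are forced by these requirements. The relation is also asymmetric. For two updates and constant rates $\eta<\gamma$, simulating rate $\gamma$ by rate $\eta$ has exchange rate $(2\gamma/\eta-1)^2$. Appendix B.2 proves the theorem.

## 4 A sharp square-root law for the number of updates

Assume $0\le\eta_j\le1/L$. Write $\tau_j=L\sum_{i<j}\eta_i$ and $\tau=\tau_T\le T$. For an accuracy parameter $1\le\omega\le\sqrt\tau$, set
$$v=\frac{\omega}{\sqrt\tau},\qquad \beta=\frac{1-v}{1+v},\qquad \gamma=\frac{1+\beta}{L},\qquad K=\lceil2\omega\sqrt\tau\rceil.\tag{7}$$
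Run only $K$ updates of (2), and return the convex average
$$\hat x_u=\sum_ju_j\Big[\sum_{k\le K}P_{jk}x_k+\Pr(X_j>K)\,x_0\Big].\tag{8}$$

A *gradient-span method* queries one point per update. Its queries and output lie in $x_0$ plus the span of earlier gradients, with arbitrary adaptive or random coefficients.

**Theorem 3 (Compression and its limit).** *With batches $B_k=\max\{1,\lceil\bar B_k\rceil\}$, the run uses at most $N+K$ samples. For every additive instance and every $u\in\Delta_T$,*
$$\boxed{\sqrt{R(\hat x_u)}\le\sqrt{R(y_u)}+e^{-\omega^2/3}\Big(3\sqrt{\ell_0}+\tau^{1/4}\sigma/\sqrt L\Big).}\tag{9}$$
*Conversely, fix any such schedule and any $3\le\omega\le\sqrt\tau$. A gradient-span method that satisfies (9) for the last iterate on all noiseless instances needs at least $\omega\sqrt\tau/11$ updates.*

Taking $\omega^2=3\log(1/\delta)$ gives the order $\Theta(\sqrt{\tau\log(1/\delta)})$.

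**Why momentum shortens the run.** Without momentum, the walk only moves forward and ends near $\tau$. Momentum adds backward moves. With the parameters (7), the total drift is $\omega\sqrt\tau$ and the fluctuations have order $\sqrt\tau$, so later checkpoints receive negligible weight. The walk revisits each earlier level many times. The samples for all these visits form one batch and can be processed in parallel. Appendix C gives the proof.

## 5 Random sample Hessians

Now let the sample gradient at $x$ be unbiased, with covariance $\Sigma(x)$ satisfying
$$\Sigma_0\preceq\Sigma(x)\preceq\big(1+\ell(x)/s\big)\Sigma_0\tag{10}$$
for some $\Sigma_0\succeq0$ and $s>0$.

**Least squares satisfies this condition.** Take features $a$ with $\mathbb E\,aa^\top=H$ and labels $a^\top x^*+\varepsilon$. Suppose $\mathbb E[\varepsilon\mid a]=0$ and $\mathbb E[\varepsilon^2\mid a]\ge\sigma_0^2>0$. Assume that $\Sigma_0=\mathbb E[\varepsilon^2aa^\top]$ is finite and that $\mathbb E[(a^\top e)^2aa^\top]\preceq\alpha(e^\top He)H$ for all $e$. Centered Gaussian features have $\alpha=3$. Then
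$$0\preceq\Sigma(x)-\Sigma_0=\operatorname{Cov}\big(aa^\top(x-x^*)\big)\preceq2\alpha\ell(x)H.$$
Since $\Sigma_0\succeq\sigma_0^2H$, condition (10) holds with $s=\sigma_0^2/(2\alpha)$.

**Two bounds determine the extra samples.** Fix $M\ge0$ and $\rho>0$, and consider instances with
$$\frac{L\|x_0-x^*\|^2}{s}\le M,\qquad \frac{\operatorname{tr}\Sigma_0}{s}\cdot\frac{\sum_j\eta_j}{N}\le\rho.\tag{11}$$
The first quantity is a signal-to-noise ratio. For constant label variance, rate and batch size, the second equals $2\alpha\eta\operatorname{tr}(H)/n$. The usual step-size condition for SGD bounds it by a constant.

With the parameters (7), set
$$b=\frac{\sqrt\rho\,N}{v\tau},\qquad c_k=1+\frac{\sqrt\rho}{2}+\frac{5M}{2(1+vk)},\qquad B_k=\lceil c_k(\bar B_k+b)\rceil.\tag{12}$$
Let $\varphi=N^{-1}\sum_{j:\,\tau_j<\tau/\omega}n_j$. This is the fraction of samples that SGD draws before covering a fraction $1/\omega$ of its step mass.

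**Theorem 4 (Compression with state-dependent noise).** *For every instance satisfying (10) and (11), and every $u\in\Delta_T$, the $K$-update run with batches (12) satisfies*
$$\boxed{\sqrt{R(\hat x_u)}\le\sqrt{R(y_u)}+e^{-\omega^2/3}\big(3\sqrt{\ell_0}+\rho^{1/4}\sqrt s\big).}\tag{13}$$
*Its number of samples is at most*
$$K+N\Big[\big(1+\tfrac12\sqrt\rho\big)\big(1+3\sqrt\rho\big)+\tfrac52M\Big(\varphi+\frac{6+3\sqrt\rho}{\omega}\Big)\Big].\tag{14}$$

Appendix D proves the theorem. For bounded $M$ and $\rho$, the sample overhead is a constant factor. The count is $(1+o(1))N$ if also $\rho\to0$, $\omega\to\infty$, $\varphi\to0$ and $K=o(N)$.

The condition on $\varphi$ is mild. If $\eta_j/n_j$ is nonincreasing, then $\tau_j/\tau\ge N^{-1}\sum_{i<j}n_i$, so $\varphi\le1/\omega+\max_jn_j/N$.

For example, fix a regression problem and any such schedules with $\tau=N^\theta$, $0<\theta<1$, and batches of size $o(N)$. Their risk is matched, up to any prescribed inverse power of $N$, with $O(N^{\theta/2}\sqrt{\log N})$ updates and $(1+o(1))N$ samples.

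## 6 Discussion and implications

In the additive model, a learning-rate schedule can improve on its constant peak rate only through a restriction on batches or outputs. A batch cap is such a restriction, and the comparisons of Anonymous (2026) impose one. The simulation can exceed a given cap, although Corollary 1 bounds its batches.

Theorems 3 and 4 also transfer analyses. Any risk bound for an SGD schedule with rates at most $1/L$ gives a bound for a momentum run with about $\sqrt\tau$ updates and the same leading constant.

Two limits remain. Condition (10) excludes regression without label noise. For a nonquadratic objective, the recursion in Section 3.2 still holds, but the averaged gradient differs from the gradient at the average. We make no dominance claim in either case.

## A The simulation identity

### A.1 One trajectory inside another

**Lemma A.1 (Change of trajectory).** *Let a source with coefficients $A'$ and a nondegenerate target with coefficients $A$ be related by (6). On any run of the target, put $\zeta_k=g_k-\nabla\ell(x_k)$, $\tilde y_j=\sum_kP_{jk}x_k$ and, for $j<T$, $\tilde g_j=\sum_kP_{jk}g_k$. Then*
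$$\tilde y_j=x_0-\sum_{l<j}A'_{jl}\tilde g_l,\qquad \tilde g_j=\nabla\ell(\tilde y_j)+\sum_kP_{jk}\zeta_k.$$

*Proof.* Expand $(1-p'_j)/\lambda$ in the basis $(p_i)$ in two ways. The source recurrence gives the coefficients $\sum_lA'_{jl}P_{li}$. Equation (6), the unit row sums and the target recurrence give $\sum_kP_{jk}A_{ki}$. These coefficients agree, so
$$\tilde y_j=x_0-\sum_i\sum_kP_{jk}A_{ki}g_i=x_0-\sum_lA'_{jl}\tilde g_l.$$
The second identity holds because $\nabla\ell$ is affine and the rows of $P$ sum to one. □

Thus $\tilde y$ is the source trajectory driven by the noises $\sum_kP_{jk}\zeta_k$.

Under noises $\zeta'_j$, a linear output of the source has the form $m+\sum_jC_j\zeta'_j$, for a deterministic vector $m$ and deterministic matrices $C_j$. The corresponding target output is therefore
$$m+\sum_k\tilde C_k\zeta_k,\qquad \tilde C_k=\sum_{j<T}P_{jk}C_j.\tag{A.1}$$
This representation does not require additive noise.

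**Lemma A.2 (The walk).** *For the source (1) and target (2), with $\gamma\ge(1+\beta)\max_j\eta_j$, the matrix in (6) is $P_{jk}=\Pr(X_j=k)$.*

*Proof.* The target has $A_{k+1,k}=\gamma$ and is nondegenerate. With $p_{-1}=p_0=1$, its polynomials satisfy
$$(p_{k+1}-p_k)+\beta(p_{k-1}-p_k)=-\gamma\lambda p_k.$$
Hence $\mathbb E[p_{X_{j+1}}\mid X_j=k]=(1-\eta_j\lambda)p_k$, including at $k=0$. Induction gives $\mathbb E\,p_{X_j}=\prod_{i<j}(1-\eta_i\lambda)=p'_j$. □

### A.2 Proof of Theorem 1

The bound on $N'$ follows from $\max\{1,\lceil\bar B_k\rceil\}\le\bar B_k+1$.

Let $j(a)$ be the SGD update that uses sample position $a\le N$. Let $k(i)$ be the update of (2) that uses sample $i\le N'$. Define the nonnegative matrix
$$\Pi_{ai}=P_{j(a),k(i)}/B_{k(i)}.$$
Every row sums to one. Column $i$ sums to $\bar B_{k(i)}/B_{k(i)}\le1$.

If $N'>N$, append $N'-N$ identical rows that fill the column deficits. The resulting square matrix is doubly stochastic. By the Birkhoff–von Neumann theorem, it is a convex combination of permutation matrices. Restricting to the first $N$ rows gives a random injection with $\Pr(\pi(a)=i)=\Pi_{ai}$.

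Fix the sample values. The noise at update $j$ of $y^\pi$ has $\pi$-expectation
$$\frac1{n_j}\sum_{a:\,j(a)=j}\ \sum_i\Pi_{ai}\xi_i=\sum_kP_{jk}\zeta_k.$$
The SGD trajectory is an affine function of its noises. Thus $\mathbb E_\pi y^\pi$ is the trajectory driven by these averaged noises. Lemmas A.1 and A.2 identify it with $\tilde y$, which proves (4).

Jensen's inequality gives $\Phi(\tilde y)\le\mathbb E_\pi\Phi(y^\pi)$. For every fixed injection, $y^\pi$ has the law of $y$. Taking expectations over the samples completes the proof. □

### A.3 Proof of Corollary 1

Put $G_k=\sum_{j<T}\eta_jP_{jk}/\gamma$. Crossings between levels $k$ and $k+1$ give
$$\Pr(X_{j+1}>k)-\Pr(X_j>k)=\frac{\eta_j}{\gamma}\big(P_{jk}-\beta P_{j,k+1}\big).$$
Summing over $j$ gives $G_k-\beta G_{k+1}=\Pr(X_T>k)\le1$. Since $G_k=0$ for $k\ge T$, backward induction yields $G_k\le1/(1-\beta)$. Therefore
$$\bar B_k\le\gamma G_k\max_j\frac{n_j}{\eta_j}\le B.\qquad\square$$

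### A.4 Real allocations and signed coefficients

**Lemma A.3 (Covariance comparison).** *If real numbers $B_k$ satisfy $B_k\ge\sum_{j<T}n_jr_j|P_{jk}|$, then for every $\Sigma\succeq0$,*
$$\sum_k\frac{\tilde C_k\Sigma\tilde C_k^\top}{B_k}\preceq\sum_{j<T}\frac{C_j\Sigma C_j^\top}{n_j}.$$

*Proof.* Fix a vector $e$ and set $a_j=\Sigma^{1/2}C_j^\top e$. Cauchy–Schwarz gives
$$\Big\|\sum_jP_{jk}a_j\Big\|^2\le B_k\sum_j\frac{|P_{jk}|\,\|a_j\|^2}{n_jr_j}.$$
Divide by $B_k$ and sum over $k$, using $\sum_k|P_{jk}|=r_j$. If $B_k=0$, then $\tilde C_k=0$ and the term vanishes. □

When $P\ge0$, the hypothesis is simply $B_k\ge\bar B_k$.

## B Schedule optimization and exchange rates

### B.1 Proof of Corollary 2

**Upper bound.** Take a minimizer for $\mathcal C(N)$ and multiply its batches by $(N-T)/N$. This multiplies its risk by at most $N/(N-T)$. Round each batch up to a positive integer. The total is at most $N$, and the risk does not increase.

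**Plans drawn before training.** Map an SGD plan $\mathsf p=(\eta,n,u)$ to $w=P^\top u$ and $\bar B$, using $\beta=0$. Write $R_Q(\mathsf p)$ for the plan's risk. By (A.1) and Lemma A.3,
$$\mathcal R_Q(w,\bar B)\le R_Q(\mathsf p)\qquad\text{for every }Q.$$
For a random plan, convexity gives $\mathcal R_Q(\mathbb Ew,\mathbb E\bar B)\le\mathbb ER_Q(\mathsf p)$. Adding any unused samples cannot increase the left side. Taking the supremum over $Q$ proves $V\ge\mathcal C(N)$ in the first setting.

**Feedback.** The plans form a compact set on which each $R_Q$ is continuous.

Given $Q_1,Q_2\in\mathcal Q_\Delta$ and $t\in[0,1]$, form their direct sum. Scale the initial errors and independent noises of the two blocks by $\sqrt t$ and $\sqrt{1-t}$. This instance belongs to $\mathcal Q_\Delta$ and has risk function $tR_{Q_1}+(1-t)R_{Q_2}$. The risk functions therefore form a convex set.

The minimax theorem of Fan (1953) applies to a bilinear payoff on two convex sets, when one set is compact and the payoff is continuous in that variable. Apply it to laws on plans, with the weak topology, and to the risk functions. Together with the first setting, it gives
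$$\sup_Q\min_{\mathsf p}R_Q(\mathsf p)=\min_{\text{laws}}\ \sup_Q\mathbb ER_Q(\mathsf p)\ge\mathcal C(N).\tag{B.1}$$

Fix $Q$ and take the direct sum of $r$ independent copies, each scaled by $r^{-1/2}$. This instance also lies in $\mathcal Q_\Delta$. Draw its $N$ samples in advance.

The realized loss of a plan is a linear function of the empirical second-moment matrix of $(1,\xi_1,\dots,\xi_N)$ across the copies. The coefficients are bounded uniformly over plans. By the law of large numbers,
$$\mathbb E\sup_{\mathsf p}\big|\text{realized loss of }\mathsf p-R_Q(\mathsf p)\big|\longrightarrow0\qquad(r\to\infty).$$
On each path, a feedback policy returns the output of the plan that it realizes. Its worst-case risk is thus at least $\min_{\mathsf p}R_Q(\mathsf p)$. Since $Q$ was arbitrary, (B.1) completes the proof. □

### B.2 Proof of Theorem 2

The allocation $B_k=\sum_jn_jr_j|P_{jk}|$ has total $\sum_jn_jr_j^2\le N\max_jr_j^2$. By (A.1) and Lemma A.3, it serves every linear output. This proves the upper bound.

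For the converse, consider the source output $x_0-\sum_ja_jg'_j$. Its noiseless polynomial is $1-\lambda\sum_ja_jp'_j$. Equality of means at all curvatures forces the target output to be $x_0-\sum_k(P^\top a)_kg_k$.

Take one-dimensional instances with unit noise variance and let the curvature tend to zero. The noise coefficients tend to $-a_j$ and $-(P^\top a)_k$. Matching therefore requires
$$\sum_k\frac{(P^\top a)_k^2}{B_k}\le\sum_j\frac{a_j^2}{n_j}.\tag{B.2}$$

Let $a$ be the $j$th unit vector. By Cauchy–Schwarz, the left side of (B.2) is at least $r_j^2/\sum_kB_k$. Hence $\sum_kB_k\ge n_jr_j^2$. Letting $n_j/N\to1$ proves the lower bound. Since each row sums to one, $r_j=1$ exactly when row $j$ is nonnegative.

Finally, take $a=n$ in (B.2), which gives $\sum_k\bar B_k^2/B_k\le N$. If $\sum_kB_k=N$, then
$$\sum_k\frac{(\bar B_k-B_k)^2}{B_k}=\sum_k\frac{\bar B_k^2}{B_k}-N\le0.$$
Thus $B=\bar B$. □

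## C The square-root law

This appendix uses the parameters (7). In particular, $v=(1-\beta)/(1+\beta)$ and $v^2\tau=\omega^2$.

### C.1 The position of the walk

**Lemma C.1.** *For $0\le j\le T$,*
$$\Pr(X_j\ge K)\le e^{-\omega^2/3},\qquad \mathbb E\frac1{1+vX_j}\le\min\Big\{1,\frac6{v^2\tau_j}\Big\}.$$

*Proof.* We have $\Pr(\epsilon_i=\pm1)=L\eta_i(1\pm v)/2$. For $t=v/2\le1/2$,
$$1\le\mathbb Ee^{t\epsilon_i}=1+L\eta_i(\cosh t-1+v\sinh t)\le\exp\big(\tfrac23v^2L\eta_i\big).$$
The last step uses $\cosh t-1\le0.52t^2$ and $\sinh t\le1.05t$.

Unrolling the reflection gives $X_j=\max_{0\le l\le j}\sum_{i=l}^{j-1}\epsilon_i$. As $l$ decreases, the variables $\exp(t\sum_{i=l}^{j-1}\epsilon_i)$ form a submartingale. Doob's maximal inequality and $K\ge2v\tau$ give
$$\Pr(X_j\ge K)\le\exp\big(-tK+\tfrac23v^2\tau\big)\le e^{-v^2\tau/3}.$$

For the second bound, suppose $\tau_j>0$. The sum $\sum_{i<j}\epsilon_i$ is at most $X_j$, has mean $v\tau_j$, and has variance at most $\tau_j$. Chebyshev's inequality gives $\Pr(X_j\le v\tau_j/2)\le4/(v^2\tau_j)$. Off this event, $(1+vX_j)^{-1}\le2/(v^2\tau_j)$. □

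### C.2 The size of the checkpoints

**Lemma C.2.** *Suppose the noises $\zeta_i$ in (2) are martingale differences with $\mathbb E\,\zeta_i\zeta_i^\top\preceq\Gamma$ for all $i<k$. Then*
$$\mathbb E\,\ell(x_k)\le\min\Big\{2\ell_0,\ \frac{5L\|x_0-x^*\|^2}{2(1+vk)}\Big\}+\frac{\operatorname{tr}\Gamma}{2Lv}.$$

*Proof.* Put $z=1-\lambda/L$ and consider the recurrence
$$a_{k+1}=(1+\beta)za_k-\beta a_{k-1}.\tag{C.1}$$
The solution with $(a_{-1},a_0)=(1,1)$ is $p_k$. Let $q_k$ be the solution with $(a_{-1},a_0)=(0,1)$. Then
$$x_k-x^*=p_k(H)(x_0-x^*)-\gamma\sum_{i<k}q_{k-1-i}(H)\zeta_i.$$
Cross terms vanish in expectation, and zero curvature contributes no loss. It suffices to show, for $0<\lambda\le L$,
$$p_k^2\le2,\qquad \lambda p_k^2\le\frac{5L}{1+vk},\qquad \lambda\gamma^2\sum_{k\ge0}q_k^2\le\frac1{Lv}.\tag{C.2}$$

**An energy identity.** Since $0\le z<1$ and $0\le\beta<1$, every solution of (C.1) decays geometrically. Define
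$$d_k=a_{k-1}-za_k,\qquad E_k=a_k^2+a_{k-1}^2-2za_ka_{k-1}.$$
Because $a_{k+1}-za_k=-\beta d_k$,
$$E_k=d_k^2+(1-z^2)a_k^2,\qquad E_{k+1}=\beta^2d_k^2+(1-z^2)a_k^2.\tag{C.3}$$
Thus $E_k$ is nonincreasing, and $\sum_{k\ge0}d_k^2=E_0/(1-\beta^2)$.

Let $S=\sum_{k\ge0}a_k^2$. Multiplying (C.1) by $a_k$ and summing gives
$$\sum_{k\ge0}a_ka_{k+1}=zS-\frac{\beta a_0a_{-1}}{1+\beta}.$$
Now compute $\sum_{k\ge0}E_{k+1}$ from its definition and from (C.3). Equating the results gives
$$(1-z^2)S=\frac{\beta^2E_0}{1-\beta^2}+a_0^2-\frac{2z\beta a_0a_{-1}}{1+\beta}.\tag{C.4}$$

**The noise response.** For $q$, we have $E_0=1$, so $(1-z^2)S=1/(1-\beta^2)$. Hence $\lambda\gamma^2S=1/(Lv(1+z))$. This proves the third bound in (C.2).

**The initialization response.** For $p$, we have $E_0=2(1-z)\le2$. Then $p_k^2\le E_0/(1-z^2)\le2$, which is the first bound. Equations (C.3) and (C.4) also give
$$\sum_{k\ge0}E_k\le\frac{1+\beta^2}{1-\beta^2}E_0+1\le\frac3v.$$
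Monotonicity implies $kE_k\le3/v$, so $(1+vk)E_k\le5$. Since $(\lambda/L)p_k^2\le(1-z^2)p_k^2\le E_k$, the second bound follows. □

### C.3 Proof of Theorem 3

**Upper bound.** The sample count is at most $\sum_{k<K}(\bar B_k+1)\le N+K$.

For the analysis only, continue the run to $\max\{K,T\}$ updates with the same batch formula. Write $\tilde y_u=\sum_ju_j\tilde y_j$. Then
$$\hat x_u-\tilde y_u=\sum_ju_j\sum_{k>K}P_{jk}(x_0-x_k).$$
The map $Z\mapsto(\frac12\mathbb E\,Z^\top HZ)^{1/2}$ is a seminorm. Its triangle inequality and Lemma C.1 give
$$\sqrt{R(\hat x_u)}\le\sqrt{R(\tilde y_u)}+e^{-\omega^2/3}\Big(\sqrt{\ell_0}+\max_k\sqrt{\mathbb E\,\ell(x_k)}\Big).\tag{C.5}$$

Theorem 1 gives $R(\tilde y_u)\le R(y_u)$. Lemma C.2 with $\Gamma=\Sigma$ gives $\mathbb E\,\ell(x_k)\le2\ell_0+\sigma^2/(2Lv)$. Since $1/v\le\sqrt\tau$ and $1+\sqrt2\le3$, inequality (9) follows.

**Lower bound.** Put $\delta=e^{-\omega^2/3}$ and $\mu=\omega^2/(3\tau)\le1/3$. On a noiseless instance with spectrum in $[\mu L,L]$,
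$$\sqrt{R(y_T)}\le e^{-\mu\tau}\sqrt{\ell_0}=\delta\sqrt{\ell_0}.$$
A method satisfying (9) must therefore have $R(\hat x)\le16\delta^2\ell_0$. Since $4\delta<1$, it makes $J\ge1$ updates.

Let $\lambda_0,\dots,\lambda_J$ be the extremal points of the degree-$J$ Chebyshev polynomial $\mathsf T_J$, mapped to $[\mu L,L]$. Let $l_i$ be their Lagrange basis. The signs of $l_i(0)$ alternate, so interpolating the mapped Chebyshev polynomial gives
$$\Lambda:=\sum_i|l_i(0)|=\mathsf T_J\Big(\frac{1+\mu}{1-\mu}\Big)\le\Big(\frac{1+\sqrt\mu}{1-\sqrt\mu}\Big)^J\le e^{3J\sqrt\mu}.$$

Take $H=\operatorname{diag}(\lambda_i)$ and place the fraction $|l_i(0)|/\Lambda$ of the initial loss in coordinate $i$. On every run, the output error is $a(H)(x_0-x^*)$ for some polynomial with $\deg a\le J$ and $a(0)=1$. Cauchy–Schwarz gives
$$1=\sum_il_i(0)a(\lambda_i)\le\Lambda\sqrt{\ell(\hat x)/\ell_0}.$$
Hence $4\delta\Lambda\ge1$. For $\omega\ge3$, this implies
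$$3J\sqrt\mu\ge\omega^2/3-\log4\ge\omega^2/6.$$
Therefore $J\ge\sqrt3\,\omega\sqrt\tau/18\ge\omega\sqrt\tau/11$. □

## D State-dependent noise

We prove Theorem 4. As before, continue the run to $\max\{K,T\}$ updates for the analysis. The noises of both runs are martingale differences. They have finite second moments by (10) and induction.

**1. The enlarged batches absorb the extra noise.** We claim that for every $k$,
$$1+\mathbb E\,\ell(x_k)/s\le c_k,\qquad \mathbb E\,\zeta_k\zeta_k^\top\preceq\frac{\Sigma_0}{\bar B_k+b}.\tag{D.1}$$
The first inequality implies the second, because
$$\mathbb E\,\zeta_k\zeta_k^\top=\frac{\mathbb E\,\Sigma(x_k)}{B_k}\preceq\frac{c_k\Sigma_0}{B_k}.$$

Suppose (D.1) holds at all indices below $k$. Lemma C.2 then applies with $\Gamma=\Sigma_0/b$. By (11), its noise term satisfies
$$\frac{\operatorname{tr}\Sigma_0}{2Lvb}=\frac{\operatorname{tr}\Sigma_0\,\sum_j\eta_j}{2\sqrt\rho\,N}\le\frac{s\sqrt\rho}2.$$
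Its initialization term is at most $5sM/(2(1+vk))$. This proves (D.1) at $k$, including the base case $k=0$. The same lemma also gives
$$\mathbb E\,\ell(x_k)\le2\ell_0+s\sqrt\rho/2.\tag{D.2}$$

**2. The averaged run dominates SGD.** By (A.1), $\tilde y_u$ and $y_u$ have the same mean. Apply (D.1), then Lemma A.3, then the lower bound in (10):
$$\operatorname{Cov}(\tilde y_u)\preceq\sum_k\frac{\tilde C_k\Sigma_0\tilde C_k^\top}{\bar B_k+b}\preceq\sum_j\frac{C_j\Sigma_0C_j^\top}{n_j}\preceq\sum_j\frac{C_j\,\mathbb E[\Sigma(y_j)]\,C_j^\top}{n_j}=\operatorname{Cov}(y_u).$$
Thus $R(\tilde y_u)\le R(y_u)$. The truncation bound (C.5) does not use additive noise. Combining it with (D.2) proves (13).

**3. The sample count.** By (12),
$$\sum_{k<K}B_k\le K+\big(1+\tfrac12\sqrt\rho\big)(N+Kb)+\frac{5M}2\Big[\sum_k\frac{\bar B_k}{1+vk}+b\sum_{k<K}\frac1{1+vk}\Big].$$
Since $v\tau\ge1$, we have $K\le3v\tau$, and hence $Kb\le3\sqrt\rho\,N$.

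For the first bracketed sum, split the updates according to whether $\tau_j<\tau/\omega$. Lemma C.1 gives
$$\sum_k\frac{\bar B_k}{1+vk}=\sum_{j<T}n_j\,\mathbb E\frac1{1+vX_j}\le N\Big(\varphi+\frac6\omega\Big).$$

For the second sum, an integral comparison and $K-1\le2v\tau$ give
$$\sum_{k<K}\frac1{1+vk}\le1+\frac{\log(1+2\omega^2)}v\le\frac{3\omega}v.$$
Since $b/v=\sqrt\rho\,N/\omega^2$, this term contributes at most $3\sqrt\rho\,N/\omega$ to the bracket. Substituting these bounds proves (14). □
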